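# Square-Root Complexity of a Trust-Region BFGS Method with Inexact Line Search for Mildly Nonlinear Symmetric Positive Definite Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trust-region-based BFGS method with line search is studied for $g(x)=0$. The Jacobian is assumed to be symmetric and positive semidefinite, with eigenvalues in $[m,M]$, $m>0$, on the initial level set of the potential of $g$. Let $\kappa=M/m$, and let $\chi\in[1,\kappa]$ measure the factor by which the Jacobian varies on that set, so that $\chi=1$ for linear equations. With $B_0=MI$, the standard update and arbitrary Wolfe steps, the potential gap is reduced by a factor $\varepsilon$ within
$$O\big(\min\{(\chi^{1/4}\sqrt\kappa+\chi)\ell,\ \sqrt\kappa\,\ell+\chi\ell^2\}\big),\qquad \ell=1+\ln(1/\varepsilon),$$
iterations, in every dimension. For bounded $\chi$ this is the optimal order $\sqrt\kappa\,\ell$, whereas the earlier dimension-free bounds for inexact line searches have order $\kappa\ell$. If the Jacobian is also Hölder continuous at the solution, the method converges Q-superlinearly, and an explicit superlinear bound holds after $\widetilde O(n+\sqrt\kappa+\chi)$ iterations. Only values of $g$ are used, and nothing is assumed about the generated matrices.

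## 1. Introduction

We study the system
$$g(x)=0,\qquad x\in\mathbb R^n, \tag{1.1}$$
for a continuously differentiable map $g:\mathbb R^n\to\mathbb R^n$ with symmetric Jacobian $\nabla g$. Such a map is the gradient of a potential $f$, but only values of $g$ are supposed to be available. Write $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The BFGS update is
$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{s_k^Ty_k}. \tag{1.2}$$

First, we recall the methods designed for (1.1). Li and Fukushima [2] and Gu et al. [3] proved global and superlinear convergence of Gauss–Newton-based BFGS methods for uniformly nonsingular Jacobians. Yuan, Meng and Wei [1] kept the plain update (1.2). They take a trial step from a trust-region subproblem and search along it when it fails. For a uniformly positive definite Jacobian they prove $\|g_k\|\to0$ [1, Theorem 3.8], provided that every trial step $d_k$ satisfies
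$$\|(\nabla g(x_k)-B_k)d_k\|\le\varepsilon_0\|g_k\|,\qquad \|g_k+B_kd_k\|\le\varepsilon_1\|g_k\|,\qquad \varepsilon_0+\varepsilon_1<1. \tag{1.3}$$
Their superlinear result [1, Theorem 4.5] further assumes Hölder continuity, $\varepsilon_1\to0$ and unit steps. Condition (1.3) is restrictive. In Problem 1 of [1], with the parameters used there, $d_0=-g_0$ and $\|(\nabla g(x_0)-B_0)d_0\|>4\|g_0\|$.

Second, we recall what is known about BFGS for minimizing $f$ when $mI\preceq\nabla g\preceq MI$ and $\kappa=M/m$. Global and superlinear convergence with inexact line searches are due to Powell [4] and to Byrd and Nocedal [5]. Rodomanov and Nesterov [6] gave explicit local rates. Explicit global rates were obtained by Jin, Jiang and Mokhtari [7], Rodomanov [8], and Jin and Mokhtari [9]; see Ding et al. [10] for the case without strong convexity.

The dimension-free bound in this theory is $O(\kappa\ln(1/\varepsilon))$, which is the bound for steepest descent. Faster rates begin after a number of iterations that grows with $n$. Kumada, Marumo and Takeda [11, Table 1] list the known starting moments of the superlinear phase of classical BFGS as $O(n\kappa)$ plus further terms, $\widetilde O(n\kappa+\kappa^2)$, and $\widetilde O(n+\kappa^2)$, where $\widetilde O$ hides logarithms. They reach $\widetilde O(n+\kappa)$, and a faster final rate, by replacing $(s_k,y_k)$ with pairs computed from Hessian–vector products.

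The order $\sqrt\kappa\ln(1/\varepsilon)$ is known for BFGS when $g$ is affine and the line search is exact, since the iterates are then those of conjugate gradients [12]. We know of no such bound for inexact line searches, even for affine $g$. Acceleration is available through added extrapolation steps, as in Nesterov's method [13] and the quasi-Newton proximal method of Jiang and Mokhtari [14].

In this paper we show that the update (1.2) accelerates by itself when the Jacobian varies by a bounded factor. We keep the scheme of [1], a trial step followed if necessary by a line search, and make two changes. The trust region is measured in the norm of $B_k$:
$$\min\ g_k^Td+\tfrac12d^TB_kd\qquad\text{s.t.}\quad d^TB_kd\le\Delta_k^2. \tag{1.4}$$
The solution is $\lambda_k^0d_k$, where from now on
$$d_k=-B_k^{-1}g_k,\qquad h_k=g_k^TB_k^{-1}g_k,\qquad \lambda_k^0=\min\{1,\Delta_k/\sqrt{h_k}\}.$$
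The tests on $\|g\|$ are replaced by
$$p_k(\lambda/2)+p_k(\lambda)\ge2\sigma_1, \tag{1.5}$$
$$p_k(\lambda)\le\sigma_2, \tag{1.6}$$
where $p_k(\lambda)=-g(x_k+\lambda d_k)^Td_k/h_k$. These are in the spirit of the approximate Wolfe conditions of Hager and Zhang [15], and for convex $f$ they imply the true Wolfe conditions.

The analysis follows the distance to the solution in the norm of $B_k$, as is customary for space-dilation methods [16], and combines it with Powell's determinant argument [4]. To obtain a linear rate we truncate this norm and account separately for the large eigenvalues of $B_k$.

The algorithm is given in Section 2. Section 3 proves the dimension-free bounds and Section 4 the superlinear convergence, both without (1.3). Section 5 contains an example and the matching lower bound for bounded $\chi$. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm. The letter $C$ denotes positive constants that depend only on $\sigma_1,\sigma_2$ and may change from line to line.

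## 2. Algorithm

Call $\lambda>0$ *too long* if (1.5) fails, *too short* if (1.6) fails, and *acceptable* otherwise.

**Algorithm 2.1.**

*Initial:* Choose $0<\sigma_1<1/4$, $\sigma_1<\sigma_2<1$, $\Delta_{\min}\in(0,\infty]$, $x_0\in\mathbb R^n$ and a symmetric positive definite $B_0$. Set $k=0$.

*Step 1:* Stop if $g_k=0$.

*Step 2:* Choose any $\Delta_k\ge\Delta_{\min}$ and compute the solution $\lambda_k^0d_k$ of (1.4).

*Step 3:* If $\lambda_k^0$ is acceptable, set $\lambda_k=\lambda_k^0$ and go to Step 5.

*Step 4:* Starting from $\lambda_k^0$, double a value that is too short and halve a value that is too long. Once both kinds have occurred, bisect between the largest short value and the smallest long value. Let $\lambda_k$ be the first acceptable value.

*Step 5:* Set $x_{k+1}=x_k+\lambda_kd_k$, compute $B_{k+1}$ from (1.2), increase $k$ by one and return to Step 1.

**Remark 2.2.** With $z_k=g_k/\sqrt{h_k}$ and $w_k=y_k/\sqrt{s_k^Ty_k}$, the update splits into two parts:
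$$S_k=B_k-z_kz_k^T,\qquad B_{k+1}=S_k+w_kw_k^T,\qquad S_k\succeq0,\qquad S_ks_k=0. \tag{2.1}$$
We also use the standard identity
$$\det B_{k+1}/\det B_k=s_k^Ty_k/s_k^TB_ks_k. \tag{2.2}$$

## 3. The Global Convergence

**Assumption 1.** (A) The map $g$ is continuously differentiable, $\nabla g$ is symmetric and positive semidefinite on $\mathbb R^n$, and (1.1) has a solution $x^*$.

(B) Let $f$ be the convex function with $\nabla f=g$ and $f(x^*)=0$. There are $M\ge m>0$ such that
$$mI\preceq\nabla g(x)\preceq MI\qquad\text{on }\Omega=\{x: f(x)\le f(x_0)\}.$$

Put $f_k=f(x_k)$, $e_k=x_k-x^*$ and $J_*=\nabla g(x^*)$. The set $\Omega$ is convex and compact, and on it
$$\tfrac m2\|x-x^*\|^2\le f(x),\qquad \|g(x)\|\le M\|x-x^*\|. \tag{3.1}$$

Fix a symmetric matrix $G$ and a number $\chi\in[1,\kappa]$ with
$$\tfrac m2I\preceq G\preceq\nabla g(x)\preceq\chi G\qquad(x\in\Omega). \tag{3.2}$$
This is no further restriction, because $G=mI$ and $\chi=\kappa$ always work. For affine $g$ we can take $\chi=1$. More generally, on any subset of $\Omega$ where $\|\nabla g-J_*\|\le\Lambda m$, the inequalities (3.2) hold with
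$$G=\frac{J_*+\Lambda mI}{1+2\Lambda},\qquad \chi=1+2\Lambda, \tag{3.3}$$
since $\nabla g\preceq J_*+\Lambda mI\preceq\nabla g+2\Lambda mI\preceq(1+2\Lambda)\nabla g$ there. The algorithm does not need to know $G$ or $\chi$.

The initial matrix enters through
$$\beta=1+M\|B_0^{-1}\|,\qquad \mu=\|B_0\|/m,\qquad \kappa_0=\beta(1+\mu)\ge4.$$
For $B_0=MI$ we have $\beta=2$ and $\mu=\kappa$. For $B_0=bI$ with any $b\in[m,M]$ we have $\kappa_0\le4\kappa$. We suppose $g_0\ne0$. If the algorithm stops, all statements refer to the iterations performed.

**Lemma 3.1.** *Let Assumption 1 hold. Then Algorithm 2.1 is well defined, iteration $k$ uses at most $C(\ln(2\chi)+|\ln(\lambda_k/\lambda_k^0)|)$ evaluations of $g$, and the Wolfe conditions hold:*
$$f_{k+1}\le f_k-\sigma_1\lambda_kh_k,\qquad s_k^Ty_k\ge(1-\sigma_2)\lambda_kh_k. \tag{3.4}$$

*Proof.* Suppose that $x_k\in\Omega$ and $B_k\succ0$. The function $p_k$ is nonincreasing and $p_k(0)=1$. Hence (1.5) gives
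$$f_k-f(x_k+\lambda d_k)=h_k\int_0^\lambda p_k(t)\,dt\ge\tfrac12\lambda h_k\big(p_k(\lambda/2)+p_k(\lambda)\big)\ge\sigma_1\lambda h_k.$$
Condition (1.6) is the second inequality in (3.4). An acceptable step therefore keeps $x_{k+1}\in\Omega$ and $B_{k+1}\succ0$.

Up to the first zero of $p_k$, the search ray stays in $\Omega$. On that interval $r\le-p_k'\le\chi r$, where $r=d_k^TGd_k/h_k$. Define $\lambda'<\lambda''$ by $p_k(\lambda')=\sigma_2$ and $p_k(\lambda'')=\sigma_1$. Then
$$\lambda'\le1/r,\qquad \lambda''-\lambda'\ge(\sigma_2-\sigma_1)/(\chi r).$$
Short values are smaller than $\lambda'$, and long values are larger than $\lambda''$. So doubling or halving ends either with an acceptable value or with a bracket $[\lambda,2\lambda]\supset[\lambda',\lambda'']$ of length at most $1/r$. All later brackets contain $[\lambda',\lambda'']$, so there are at most $1+\log_2(\chi/(\sigma_2-\sigma_1))$ bisections. Finally, $\lambda_k$ is within a factor $2$ of the last doubled or halved value, and each trial costs at most two evaluations. □

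The iteration bounds in the rest of this section use only (1.2), $s_k=\lambda_kd_k$ and (3.4). They hold for BFGS with every Wolfe line search, for any $0<\sig_1<\sigma_2<1$.

**Lemma 3.2.** *Let Assumption 1 hold. For $K\ge1$,*
$$\prod_{k<K}\lambda_k\ge\Big(\frac{1-\sigma_2}{\beta}\Big)^K,\qquad \sum_{k<K}\sqrt{\lambda_k}\ge K\sqrt{\frac{1-\sigma_2}{\beta}}. \tag{3.5}$$
*If $K\ge n\log_2\beta$, then (3.5) also holds with $4$ in place of $\beta$.*

*Proof.* We have $y_k=J_ks_k$ with $J_k=\int_0^1\nabla g(x_k+ts_k)\,dt$. The Cauchy–Schwarz inequality gives
$$w_kw_k^T\preceq J_k, \tag{3.6}$$
so $\|w_k\|^2\le M$. By (2.1),
$$B_K\preceq B_0+\sum_{k<K}w_kw_k^T. \tag{3.7}$$
Adding $ww^T$ to $X\succ0$ multiplies its determinant by $1+w^TX^{-1}w$. Thus $\det B_K\le\beta^K\det B_0$. Starting from $B_0+MI$ instead gives $\det B_K\le2^K\beta^n\det B_0$.

By (2.2) and (3.4), $\det B_{k+1}/\det B_k\ge(1-\sigma_2)/\lambda_k$. This proves the product bounds. The arithmetic–geometric mean inequality gives the bounds on the sum. □

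For $\tau,t>0$ and $X\succeq0$ with eigenvalues $\nu_i$, define
$$\Phi_\tau(X)=\sum_i\max\{\nu_i-\tau,0\}=\max_{0\preceq Y\preceq I}\operatorname{tr}\big(Y(X-\tau I)\big),\qquad T_t(X)=X(I+X/t)^{-1}.$$
The function $\Phi_\tau$ is monotone in $X$, and $0\preceq T_t(X)\preceq\min\{t,\|X\|\}I$.

**Lemma 3.3.** *Let $S\succeq0$ and $z\in\mathbb R^n$. Put $R=(I+S/t)^{-1}$, and let $\Pi$ be the spectral projector of $S$ for $(\tau,\infty)$. Then*
$$T_t(S+zz^T)-T_t(S)=\frac{Rzz^TR}{1+z^TRz/t}, \tag{3.8}$$
$$\max\{\|\Pi z\|^2,\ \|z\|^2-\tau\}\le\Phi_\tau(S+zz^T)-\Phi_\tau(S)\le\|z\|^2. \tag{3.9}$$

*Proof.* Since $T_t(X)=tI-t(I+X/t)^{-1}$, (3.8) is the Sherman–Morrison formula. The upper bound in (3.9) follows from $Y\preceq I$, and the first lower bound follows by taking $Y=\Pi$.

For the second lower bound, let $Y$ be the orthogonal projector onto $\operatorname{range}\Pi+\operatorname{span}\{z\}$. It exceeds $\Pi$ by a projector of rank at most one. So $\operatorname{tr}(Y(S-\tau I))\ge\Phi_\tau(S)-\tau$, while $z^TYz=\|z\|^2$. □

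Let $\theta_k=1-f_{k+1}/f_k\in(0,1]$. The next lemma is the main estimate.

**Lemma 3.4.** *Let Assumption 1 hold and let $0\le j<K$. Suppose that $0\prec G'\preceq\nabla g\preceq\chi'G'$ on $\{f\le f_j\}$. Take $\tau\ge2\chi'$ and $\ell\ge\max\{1,\sum_{k=j}^{K-1}\theta_k\}$, and put*
$$\Xi=\Phi_\tau(G'^{-1/2}B_jG'^{-1/2})+(\chi'-1)(K-j),\qquad \omega=\min\{\tau\sqrt{\chi'},\ \tau+\Xi\}.$$
*Then*
$$\Big(\sum_{k=j}^{K-1}\sqrt{\lambda_k}\Big)^2\le C(\omega\ell^2+\Xi\ell). \tag{3.10}$$

*Proof.* The substitution $x\mapsto G'^{1/2}x$, $g\mapsto G'^{-1/2}g$, $B\mapsto G'^{-1/2}BG'^{-1/2}$ preserves (1.2), $f_k$, $h_k$ and $\lambda_k$. We may therefore assume $G'=I$. Write $\chi$ for $\chi'$, choose $t=2\tau\sqrt\chi$, and abbreviate $\Phi=\Phi_\tau$ and $T=T_t$.

For $k\ge j$ we have $g_k=\bar Je_k$ for some matrix with $I\preceq\bar J\preceq\chi I$. Hence $\|e_k\|^2\le e_k^Tg_k$ and $\|g_k\|^2\le\chi e_k^Tg_k$. Together with strong convexity, this gives
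$$\|e_k\|^2\le2f_k,\qquad f_k\le e_k^Tg_k,\qquad \|e_k\|\|g_k\|\le\sqrt\chi\,e_k^Tg_k. \tag{3.11}$$
Define
$$W_k=e_k^TT(B_k)e_k,\qquad W_k'=e_k^TT(S_k)e_k=e_{k+1}^TT(S_k)e_{k+1}.$$
The last equality holds for every step length, because $T(S_k)s_k=0$. Let $R$ and $\Pi$ be as in Lemma 3.3 with $S=S_k$.

*Part 1: the subtracted term.* We claim that
$$\frac{f_k}{h_k}\le16\Big(\frac{W_k-W_k'}{f_k}+\Phi(B_k)-\Phi(S_k)\Big). \tag{3.12}$$
Both differences are nonnegative by Lemma 3.3. Write $e=e_k$ and $z=z_k$. By (3.11), $f_k^2/h_k\le(e^Tz)^2$.

If $\|z\|^2>2\tau$, then (3.9) gives
$$(e^Tz)^2\le2f_k\|z\|^2\le4f_k\big(\Phi(B_k)-\Phi(S_k)\big),$$
and (3.12) follows.

Now let $\|z\|^2\le2\tau\le t$. Then (3.8) gives $(e^TRz)^2\le2(W_k-W_k')$. The eigenvalues of $I-R$ are $\nu/(t+\nu)$, where $\nu$ runs over those of $S_k$. Hence $\|(I-R)z\|\le\|\Pi z\|+(\tau/t)\|z\|$. By (3.11) and the choice of $t$,
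$$e^Tz\le|e^TRz|+\|e\|\|\Pi z\|+\tfrac12e^Tz.$$
Consequently
$$(e^Tz)^2\le8(e^TRz)^2+8\|e\|^2\|\Pi z\|^2\le16(W_k-W_k')+16f_k\big(\Phi(B_k)-\Phi(S_k)\big).$$
This proves (3.12).

*Part 2: the added term.* Let $u=s_k/\|s_k\|$. For every vector $v$,
$$(w_k^Tv)^2=v^TJ_kv-\min_{c\in\mathbb R}(v-cu)^TJ_k(v-cu)\le(\chi-1)\|v\|^2+(u^Tv)^2. \tag{3.13}$$
Write $w_k=\alpha u+w_\perp$ with $w_\perp\perp u$. By (3.13), $\alpha^2\le\chi$ and $\|w_\perp\|^2\le\chi-1$. Moreover,
$$B_{k+1}\preceq S_k+2\alpha^2uu^T+2w_\perp w_\perp^T.$$
Since $S_ku=0$ and $2\alpha^2\le\tau$, adding $2\alpha^2uu^T$ to $S_k$ does not change $\Phi$. So (3.9) yields
$$\Phi(B_{k+1})\le\Phi(S_k)+2(\chi-1). \tag{3.14}$$

Next, $Ru=u$ and $\|R\|\le1$. Using (3.8), and (3.13) with $v=Re_{k+1}$, we get
$$W_{k+1}-W_k'\le(\chi-1)\|e_{k+1}\|^2+(u^Te_{k+1})^2.$$
If $\chi\ge2$, the last term is at most $(\chi-1)\|e_{k+1}\|^2$. If $\chi<2$, we use
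$$|u^Te_{k+1}|\le|u^Tg_{k+1}|+(\chi-1)\|e_{k+1}\|.$$
In this case (3.4) gives $0<-(1-\sigma_2)u^Tg_k\le u^Ty_k\le2\|s_k\|$, so $|u^Tg_{k+1}|\le C\|s_k\|$. Also
$$\tfrac12\|s_k\|^2\le f_{k+1}-f_k-g_k^Ts_k\le\lambda_kh_k\le\theta_kf_k/\sigma_1.$$
In both cases, therefore,
$$W_{k+1}-W_k'\le\big(6(\chi-1)+C\theta_k\big)f_k. \tag{3.15}$$

*Part 3: summation.* By (3.14), $\|B_k\|\le\tau+\Phi(B_k)\le\tau+2\Xi$ for $j\le k\le K$. We can thus write $W_k=Z_kf_k$ with $0\le Z_k\le4\omega$. Then
$$(W_k-W_{k+1})/f_k=Z_k-Z_{k+1}+\theta_kZ_{k+1}.$$
Insert (3.14) and (3.15) into (3.12) and sum over $k$. This gives
$$\sum_{k=j}^{K-1}\frac{f_k}{h_k}\le16\big(4\omega(1+\ell)+C\ell+8\Xi\big)\le C(\omega\ell+\Xi).$$
On the other hand, (3.4) gives $\sum_{k=j}^{K-1}\lambda_kh_k/f_k\le\ell/\sigma_1$. Multiplying these two bounds and applying the Cauchy–Schwarz inequality proves (3.10). □

We can now prove global convergence with an explicit rate. For $0<\varepsilon<1$, let $K(\varepsilon)$ be the first $k$ with $f_k\le\varepsilon f_0$. Define
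$$A=\chi^{1/4}\sqrt{\beta(\mu+\chi)}+\beta(\chi-1).$$

**Theorem 3.5.** *Let Assumption 1 hold. Then $x_k\to x^*$ and $\|g_k\|\to0$. With $\ell=1+\ln(1/\varepsilon)$,*
$$K(\varepsilon)\le C\bar K,\qquad \bar K=\min\Big\{A\ell,\ \sqrt{\beta(\mu+\chi)}\,\ell+\beta(\chi-1)\ell^2\Big\}. \tag{3.16}$$
*In particular, for $B_0=MI$,*
$$K(\varepsilon)\le C\min\big\{(\chi^{1/4}\sqrt\kappa+\chi)\ell,\ \sqrt\kappa\,\ell+\chi\ell^2\big\}. \tag{3.17}$$
*The first $K(\varepsilon)$ iterations of Algorithm 2.1 use at most $C\bar K\ln\big(2\beta\chi(1+f_0/\Delta_{\min}^2)\big)$ evaluations of $g$.*

*Proof.* Take any finite $K$ with $1\le K\le K(\varepsilon)$. Since $\theta_k\le\ln(f_k/f_{k+1})$ and $\theta_{K-1}\le1$, we have $\sum_{k<K}\theta_k\le\ell$.

Apply Lemma 3.4 with $j=0$, $G'=G$, $\chi'=\chi$ and $\tau=2(\mu+\chi)$. Because $B_0\preceq2\mu G$, we have $\Xi=(\chi-1)K$. Put $Y=\sqrt\beta\sum_{k<K}\sqrt{\lambda_k}$, so that $K\le CY$ by Lemma 3.2. The two entries of $\omega$ give
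$$Y^2\le C\beta\tau\sqrt\chi\,\ell^2+C\beta(\chi-1)\ell\,Y,\qquad Y^2\le C\beta\tau\ell^2+C\beta(\chi-1)\ell^2\,Y. \tag{3.18}$$
Solving these quadratic inequalities shows that $K\le CY\le C\bar K$. This proves (3.16). Convergence follows from (3.1), and (3.17) follows from $\chi\le\kappa$.

It remains to count evaluations. We have $|\ln\lambda|\le2\sqrt\lambda-\ln\lambda$ for all $\lambda>0$, so (3.5) gives
$$\sum_{k<K}|\ln\lambda_k|\le2Y+K\ln\frac{\beta}{1-\sigma_2}.$$
Since $h_k\le f_0/(\sigma_1\lambda_k)$, we also have
$$|\ln\lambda_k^0|\le|\ln\lambda_k|+\ln\big(1+f_0/(\sigma_1\Delta_{\min}^2)\big).$$
Summing the bound of Lemma 3.1 completes the proof. □

Even when $\chi$ is large, it contributes only an additive term that does not depend on $\varepsilon$. By continuity, there is $\ell_0\ge1$ such that
$$\|\nabla g(x)-J_*\|\le\frac{m}{2\beta}\qquad\text{whenever }f(x)\le f_0\exp(-\ell_0). \tag{3.19}$$

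**Theorem 3.6.** *Let Assumption 1 hold, and let $\ell_0$ satisfy (3.19). For $0<\varepsilon<1$,*
$$K(\varepsilon)\le C\sqrt{\kappa_0}\,\ln\frac1\varepsilon+C\,\frac{(A+\beta)^2}{\sqrt{\kappa_0}}\,\ell_0. \tag{3.20}$$

*Proof.* Put $K=K(\varepsilon)$, $j=K(\exp(-\ell_0))$, $\ell=1+\ln(1/\varepsilon)$ and $\hat A=A+\beta$. Note that $\hat A\ge\max\{\sqrt{\kappa_0},\beta\chi\}$. The preceding proof shows that $j$ and $\sqrt\beta\sum_{k<j}\sqrt{\lambda_k}$ are both at most $C\hat A\ell_0$. So we may assume $K>j$.

On $\{f\le f_j\}$, take $G'$ and $\chi'=1+1/\beta$ from (3.3), and set $\tau=2\mu+4$. Then $G'\succeq mI/2$ and $G'\succeq J_*/2\succeq G/2$. By (3.6), $w_k^TG'^{-1}w_k\le2\chi$. Hence (3.7) and (3.9) give $\Xi\le2\chi j+K/\beta$, and Lemma 3.4 yields
$$\beta\Big(\sum_{k=j}^{K-1}\sqrt{\lambda_k}\Big)^2\le C\big(\kappa_0\ell^2+\hat A^2\ell_0\ell+K\ell\big).$$
By Lemma 3.2,
$$K\le C\big(\hat A\ell_0+\sqrt{\kappa_0}\,\ell+\hat A\sqrt{\ell_0\ell}+\sqrt{K\ell}\big).$$
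Now use $C\sqrt{K\ell}\le K/2+C^2\ell/2$ and $\hat A\sqrt{\ell_0\ell}\le\sqrt{\kappa_0}\,\ell+\hat A^2\ell_0/\sqrt{\kappa_0}$. □

Without truncation, the same argument gives an accelerated bound in which $m$ does not appear explicitly.

**Theorem 3.7.** *Let Assumption 1 hold, and put $c_0=\beta/(\sigma_1(1-\sigma_2))$. For $K\ge1$,*
$$f_K\le\frac{2c_0\,\big(e_0^TB_0e_0+10c_0\chi^2f_0\big)}{K^2}. \tag{3.21}$$

*Proof.* We may assume $f_K>0$. Let $V_k=e_k^TB_ke_k$. By (2.1), convexity, (3.6) and (3.2),
$$V_{k+1}=V_k-(z_k^Te_k)^2+(w_k^Te_{k+1})^2\le V_k-f_k^2/h_k+2\chi f_{k+1}.$$
Hence $\sum_{k<K}f_k^2/h_k\le E_K$, where $E_K=V_0+2\chi\sum_{k=1}^Kf_k$. By (3.4),
$$\sum_{k<K}\frac{\lambda_kh_k}{f_k^2}\le\frac1{\sigma_1}\sum_{k<K}\Big(\frac1{f_{k+1}}-\frac1{f_k}\Big)\le\frac1{\sigma_1f_K}.$$
The Cauchy–Schwarz inequality and (3.5) give $f_K\le c_0E_K/K^2$. In the same way, $f_k\le c_0E_K/k^2$ for $1\le k\le K$.

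Split the sum in $E_K$ at $j=\lceil4c_0\chi\rceil\le5c_0\chi$. Then
$$E_K\le V_0+2\chi jf_0+2\chi c_0E_K/j\le V_0+10c_0\chi^2f_0+E_K/2,$$
and (3.21) follows. □

## 4. The Superlinear Convergence Analysis

In this section we suppose that the algorithm generates an infinite sequence.

**Assumption 2.** There are $M_1\ge0$ and $\gamma\in(0,1]$ such that $\|\nabla g(x)-J_*\|\le M_1\|x-x^*\|^\gamma$ for all $x\in\Omega$.

Since $\nabla g$ is bounded on $\Omega$, the local Hölder condition of [1] implies Assumption 2 after $M_1$ is enlarged. Define
$$\eta_k=\frac{M_1}{m}\Big(\frac{25f_k}{m}\Big)^{\gamma/2},\qquad \ell_*=\frac{\ln(2+\eta_0)}{\gamma}+\ln\Big(1+\frac{f_0}{\Delta_{\min}^2}\Big),$$
$$A_*=\sqrt\mu+\chi,\qquad \Gamma=\big(n\ln\kappa_0+A_*\ell_*^2\big)\ln(2\chi)>1.$$
Under Assumption 2, (3.19) holds with $\ell_0=(2/\gamma)\ln(2+2\beta\eta_0)$. Thus (3.20) is also explicit and free of $n$.

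Below, $\delta\in(0,1/10]$ is a small constant that depends only on $\sigma_1,\sigma_2$. It is fixed in Lemma 4.3.

**Lemma 4.1.** *Let Assumptions 1 and 2 hold. There is an index $j\le C(n\ln\kappa_0+A_*\ell_*^2)$ such that*
$$\eta_k\le\delta,\qquad 14f_k\le\min\{f_0,\Delta_{\min}^2\}\qquad(k\ge j),\qquad\text{and}\qquad \sum_{k\ge j}\eta_k\le C\Gamma. \tag{4.1}$$

*Proof.* Let $k\ge n\log_2\beta$. By Lemma 3.2, we may derive (3.18) with $K=k$, $\ell=1+\ln(f_0/f_k)$ and $4$ in place of $\beta$. The second inequality gives $k\le C_1A_*\ell^2$, where $C_1$ depends only on $\sigma_1,\sigma_2$. That is,
$$f_k\le f_0\exp\big(1-\sqrt{k/(C_1A_*)}\big).$$
Take $j=\lceil n\log_2\beta+C_2A_*\ell_*^2\rceil$ with a sufficiently large constant $C_2$. For $k\ge j$, the bound on $f_k$ in (4.1) then holds, and
$$\eta_k=\eta_0(f_k/f_0)^{\gamma/2}\le\delta\exp\big(-\tfrac\gamma4\sqrt{k/(C_1A_*)}\big).$$
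By comparison with an integral, the right side sums to at most $32C_1A_*/\gamma^2\le C\Gamma$. □

For the rest of this section we make the substitution of Lemma 3.4 with $G'=J_*$, so that $J_*=I$. In the new variables,
$$\chi^{-1}I\preceq\nabla g\preceq\chi I\ \text{ on }\Omega,\qquad (\beta-1)^{-1}I\preceq B_0\preceq\mu I,\qquad \|B_k\|\le\mu+\chi k. \tag{4.2}$$
The last bound follows from (3.6) and (3.7).

Let $k\ge j$, and let $U_k$ be the closed ball of radius $5\sqrt{f_k}$ about $x^*$. On $U_k\cap\Omega$, Assumption 2 gives $\|\nabla g-I\|\le\eta_k\le0.1$. Hence on this set
$$0.45\|x-x^*\|^2\le f(x)\le0.55\|x-x^*\|^2<f_0.$$
The set $U_k\cap\Omega$ is therefore both open and closed in $U_k$, so $U_k\subset\Omega$. Since $f>f_k$ on the boundary of $U_k$, we also have $\{f\le f_k\}\subset U_k$. In particular,
$$\|e_k\|\le1.5\sqrt{f_k},\qquad f_k\le\|g_k\|^2\le3f_k,\qquad \|J_k-I\|\le\eta_k\qquad(k\ge j). \tag{4.3}$$

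For $k\ge0$, put $u_k=d_k/\|d_k\|$ and
$$r_k=u_k^TB_ku_k,\qquad v_k=u_k^TB_k(I+B_k)^{-1}u_k,\qquad \rho_k=\ln\frac{r_k}{4v_k^2}.$$
Jensen's inequality gives $v_k\le r_k/(1+r_k)$. Hence $4v_k^2/r_k\le4v_k(1-v_k)=1-(1-2v_k)^2$, and
$$\rho_k\ge(1-2v_k)^2\ge0. \tag{4.4}$$

The next lemma follows the potential argument of [5]. We use the symmetric log-determinant divergence (see [17]) in place of the trace–determinant function.

**Lemma 4.2.** *Let Assumptions 1 and 2 hold. Then $\sum_{k\ge0}\rho_k\le C\Gamma$, and the sequences $\{B_k\}$ and $\{B_k^{-1}\}$ are bounded.*

*Proof.* Let $\Theta_k=2\ln\det(I+B_k)-\ln\det B_k-n\ln4$. This is the sum, over the eigenvalues $\nu$ of $B_k$, of the nonnegative numbers $\ln((1+\nu)(1+1/\nu)/4)$. By (4.2), $\Theta_0\le n\ln\kappa_0$.

Since $z_k=-B_ku_k/\sqrt{r_k}$, we have
$$1-z_k^T(I+B_k)^{-1}z_k=v_k/r_k. \tag{4.5}$$
Thus (2.1) and (2.2) give
$$\frac{\det(I+B_{k+1})}{\det(I+B_k)}\le\frac{v_k}{r_k}\big(1+\|w_k\|^2\big),\qquad \frac{\det B_{k+1}}{\det B_k}=\frac{u_k^TJ_ku_k}{r_k}.$$
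Using (3.6), we obtain
$$\Theta_{k+1}\le\Theta_k-\rho_k+\ln\frac{(1+\|J_k\|)^2}{4u_k^TJ_ku_k}.$$
The last term is at most $3\ln\chi$ for $k<j$, by (4.2). It is at most $3\eta_k$ for $k\ge j$, by (4.3). Lemma 4.1 now gives $\Theta_K+\sum_{k<K}\rho_k\le C\Gamma$ for every $K$. This proves both assertions. □

Call an index $k$ *good* if $k\ge j$ and $\rho_k\le\delta^2$. We measure progress by
$$q_k=g_k^T(I+B_k)^{-1}g_k.$$

**Lemma 4.3.** *Let Assumptions 1 and 2 hold, and let $\delta$ be sufficiently small. If $k$ is good, then $\lambda_k^0=1$, this value is acceptable, and*
$$q_{k+1}\le C(\rho_k+\eta_k)q_k. \tag{4.6}$$
*For every $k\ge j$ we have $q_{k+1}\le3(1+\mu+\chi k)q_k$.*

*Proof.* Let $k$ be good. By (4.4), $v_k=\frac12+O(\delta)$ and $r_k=4v_k^2\exp(\rho_k)=1+O(\delta)$, with absolute implied constants. For small $\delta$, we have $r_k\ge1/2$, $v_k\ge1/4$ and $r_k-v_k\ge1/4$.

It follows that $\|d_k\|=|u_k^Tg_k|/r_k\le2\|g_k\|$. By (4.1) and (4.3), $x_k+d_k\in U_k$ and $h_k\le6f_k\le\Delta_{\min}^2$. Hence $\lambda_k^0=1$. Since $h_k=r_k\|d_k\|^2$, we also have
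$$p_k(\lambda)=1-\lambda+O(\delta)\qquad(0\le\lambda\le1).$$
Because $\sigma_1<1/4$ and $\sigma_2>0$, we can fix $\delta$ so small that $\lambda=1$ satisfies (1.5) and (1.6).

For this step, $g_k=-B_ks_k$. Therefore
$$q_k=(r_k-v_k)\|s_k\|^2\ge\tfrac14\|s_k\|^2,\qquad g_{k+1}=(I-B_k)s_k+(J_k-I)s_k.$$
Moreover, by (4.4),
$$u_k^T(I-B_k)^2(I+B_k)^{-1}u_k=1+r_k-4v_k=(1-2v_k)^2+4v_k^2(\exp(\rho_k)-1)\le9\rho_k.$$
By (4.5), $I+B_{k+1}\succeq I+S_k\succeq(v_k/r_k)(I+B_k)$. Consequently
$$q_{k+1}\le\frac{r_k}{v_k}\big(3\sqrt{\rho_k}+\eta_k\big)^2\|s_k\|^2,$$
which gives (4.6).

For any $k\ge j$, (4.2) and (4.3) give
$$q_{k+1}\le\|g_{k+1}\|^2\le3f_k\le3\|g_k\|^2\le3(1+\mu+\chi k)q_k. \qquad\square$$

**Theorem 4.4.** *Let Assumptions 1 and 2 hold. For all large $k$, Algorithm 2.1 accepts the unit step in Step 3, and $x_k\to x^*$ Q-superlinearly. Moreover,*
$$f_K\le\Big(\frac{C\Gamma}{K}\Big)^Kf_0\qquad\text{for all }K\ge C\Gamma\ln(2+\Gamma). \tag{4.7}$$
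*If $B_0\preceq MI$ and $\gamma$ is fixed, this starting moment is $\widetilde O(n+\sqrt\kappa+\chi)$. The hidden factors are polylogarithmic in $n$, $\kappa_0$, $2+\eta_0$ and $2+f_0/\Delta_{\min}^2$.*

*Proof.* By Lemma 4.2, $\rho_k\to0$, so all large indices are good. Then (4.6) gives $q_{k+1}/q_k\to0$. Since $\{B_k\}$ is bounded, $q_k$ lies between fixed positive multiples of $\|e_k\|^2$. This proves Q-superlinear convergence.

At most $j+C\Gamma/\delta^2\le C\Gamma$ indices are not good. Let $P$ be the number of good indices below $K$. For $K$ as in (4.7), we have $K-P\le C\Gamma$ and $P\ge K/2$.

Put $N=3(1+\mu+\chi K)$. By (4.2) and (4.3), $f_K\le Nq_K$ and $q_j\le Nf_0$. Multiply the inequalities of Lemma 4.3 for $j\le k<K$. The factors at the good indices sum to at most $C\Gamma$, so the arithmetic–geometric mean inequality gives
$$\frac{f_K}{f_0}\le N^{K-P+2}\Big(\frac{C\Gamma}{P}\Big)^P\le N^{2(K-P)+2}\Big(\frac{2C\Gamma}{K}\Big)^K.$$
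The second inequality uses $P\ge K/2$ and $K/(2C\Gamma)\le N$.

Finally, $\mu\le C\Gamma^2$ and $\chi\le C\Gamma$. Hence $\ln N\le C\ln(2+\Gamma)+K/\Gamma$, and so $\Gamma\ln N\le CK$. The power of $N$ above is therefore at most $C^K$, which proves (4.7). The last assertion follows from $\mu\le\kappa$ and $\chi\le\kappa\le\kappa_0$. □

## 5. Examples

We report no numerical experiments. The two problems below show where the bounds apply and to what extent they are sharp.

**Problem 1** (linear equations). Let $g(x)=Jx-c$, where $J$ is symmetric with spectrum in $[m,M]$ and $M>m$. Here $\chi=1$. For every $B_0=bI$ with $b\in[m,M]$ and every choice of Wolfe steps, Theorem 3.5 gives
$$K(\varepsilon)\le C\sqrt\kappa\,\big(1+\ln(1/\varepsilon)\big).$$

These iterates satisfy $x_k\in x_0+\operatorname{span}\{g_0,\dots,g_{k-1}\}$. The Chebyshev bound for conjugate gradients is sharp [18, Section 3.1]. Thus, whenever $n>k$, there is such a problem on which every method with this span property has
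$$\frac{f_k}{f_0}\ge\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{2k}.$$
In large dimension, the worst case therefore requires $K(\varepsilon)\ge\frac14(\sqrt\kappa-1)\ln(1/\varepsilon)$. So for bounded $\chi$, $\kappa\ge2$ and $\varepsilon\le1/2$, the dimension-free bound (3.17) is optimal up to a constant factor.

**Problem 2** (a discretized semilinear boundary value problem). Let $L$ be the five-point discretization of the negative Dirichlet Laplacian on the unit square, with $n$ interior nodes. Consider
$$g(x)=Lx+\big(\varphi(x_1),\dots,\varphi(x_n)\big)^T,\qquad \varphi\in C^1(\mathbb R),\quad 0\le\varphi'\le c,$$
with $c$ fixed. The eigenvalues of $L$ lie between $16$ and $8(\sqrt n+1)^2$. Hence $\kappa$ has order $n$, while (3.2) holds with $G=L$ and $\chi=1+c/16$.

With $B_0=MI$ and any starting point, (3.17) gives $O(\sqrt n\ln(1/\varepsilon))$ iterations. The earlier dimension-free bound is $O(n\ln(1/\varepsilon))$.

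## 6. Discussion

Under Assumption 1, a trust-region BFGS method with line search converges globally without (1.3), at the rate (3.16). Under Assumption 2 it also converges superlinearly, without the hypotheses of [1] on $\varepsilon_1$ and on unit steps. For $B_0=MI$, the bound (3.17) never exceeds the known order $\kappa\ln(1/\varepsilon)$, and it has smaller order whenever $\chi=o(\kappa)$.

The results have three limitations.

1. They concern the subproblem (1.4) and Wolfe steps, rather than the Euclidean subproblem and residual tests of [1]. Accordingly, the level set is that of $f$ rather than $\|g\|$, and the Jacobian must be semidefinite outside it.
2. Methods with explicit momentum [13] reach the order $\sqrt\kappa\ln(1/\varepsilon)$ for every $\chi$. What is new here is that the classical BFGS iteration reaches it with inexact steps, globally for bounded $\chi$ and up to the additive term in (3.20) otherwise.
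3. We do not know whether the term linear in $\chi$, or the factor $\chi^{1/4}$, is necessary in (3.17).

## References

[1] G. Yuan, S. Meng, and Z. Wei, "A trust-region-based BFGS method with line search technique for symmetric nonlinear equations," *Advances in Operations Research*, vol. 2009, Article ID 909753, 2009.

[2] D. Li and M. Fukushima, "A globally and superlinearly convergent Gauss–Newton-based BFGS method for symmetric nonlinear equations," *SIAM Journal on Numerical Analysis*, vol. 37, pp. 152–172, 1999.

[3] G.-Z. Gu, D.-H. Li, L. Qi, and S.-Z. Zhou, "Descent directions of quasi-Newton methods for symmetric nonlinear equations," *SIAM Journal on Numerical Analysis*, vol. 40, pp. 1763–1774, 2002.

[4] M. J. D. Powell, "Some global convergence properties of a variable metric algorithm for minimization without exact line searches," in *Nonlinear Programming*, SIAM–AMS Proceedings, vol. 9, pp. 53–72, 1976.

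[5] R. H. Byrd and J. Nocedal, "A tool for the analysis of quasi-Newton methods with application to unconstrained minimization," *SIAM Journal on Numerical Analysis*, vol. 26, pp. 727–739, 1989.

[6] A. Rodomanov and Yu. Nesterov, "New results on superlinear convergence of classical quasi-Newton methods," *Journal of Optimization Theory and Applications*, vol. 188, pp. 744–769, 2021.

[7] Q. Jin, R. Jiang, and A. Mokhtari, "Non-asymptotic global convergence analysis of BFGS with the Armijo–Wolfe line search," in *Advances in Neural Information Processing Systems*, 2024.

[8] A. Rodomanov, "Global complexity analysis of BFGS," arXiv:2404.15051, 2024.

[9] Q. Jin and A. Mokhtari, "Affine-invariant global non-asymptotic convergence analysis of BFGS under self-concordance," preprint, 2025.

[10] L. Ding, Q. Jin, J. Yang, and B. Zhou, "On the complexity of BFGS method for smooth convex optimization without strong convexity," arXiv:2608.16009, 2026.

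[11] J. Kumada, N. Marumo, and A. Takeda, "Optimal curvature pairs for BFGS: global superlinear and doubly exponential convergence," arXiv:2612.45875.

[12] L. Nazareth, "A relationship between the BFGS and conjugate gradient algorithms and its implications for new algorithms," *SIAM Journal on Numerical Analysis*, vol. 16, pp. 794–800, 1979.

[13] Yu. Nesterov, *Lectures on Convex Optimization*, Springer, 2nd edition, 2018.

[14] R. Jiang and A. Mokhtari, "Accelerated quasi-Newton proximal extragradient: faster rate for smooth convex optimization," in *Advances in Neural Information Processing Systems*, 2023.

[15] W. W. Hager and H. Zhang, "A new conjugate gradient method with guaranteed descent and an efficient line search," *SIAM Journal on Optimization*, vol. 16, pp. 170–192, 2005.

[16] N. Z. Shor, *Minimization Methods for Non-Differentiable Functions*, Springer, 1985.

[17] S. Sra, "Positive definite matrices and the S-divergence," *Proceedings of the American Mathematical Society*, vol. 144, pp. 2787–2797, 2016.

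[18] A. Greenbaum, *Iterative Methods for Solving Linear Systems*, SIAM, 1997.
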